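\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[T1]{fontenc}
\usepackage{fullpage}
\usepackage[colorlinks=true,linkcolor=blue]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\X}{\mathbb X}
\newcommand{\EE}{\mathbb E}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\HH}{\mathrm H}
\newcommand{\II}{\mathrm I}
\newcommand{\CC}{\mathrm C}
\newcommand{\Th}{\mathrm T}
\newcommand{\der}{\mathrm D}
\newcommand{\eps}{\varepsilon}
\newcommand*\diff{\mathop{}\!\mathrm{d}}

\title{A second-order form of Wu's logarithmic Sobolev inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

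\begin{document}

\begin{abstract}
We prove a second-order form of Wu's logarithmic Sobolev inequality. If a point process has a hereditary (for instance, positive) density with respect to a Poisson process of finite intensity, then its relative entropy to the nearest mixture of Poisson processes is bounded by an explicit functional of the second differences of the log-density. The constant is optimal, and no convexity, spectral gap, or smallness assumption is made. We also show that the deficit in Wu's inequality dominates this relative entropy, and that thinning by a factor $t$ contracts it by $t^2$. In the Gaussian limit, every probability measure $\mu=f\gamma$ on $\R^d$ with $f$ positive and $C^2$ lies within relative entropy $\frac14\int|\nabla^2\log f|^2\diff\mu$ of a mixture of translates of the standard Gaussian $\gamma$.
\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}

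A logarithmic Sobolev inequality says that a measure is close to the reference measure when the first derivative of its log-density is small. For Poisson measures such inequalities hold only in modified form. They go back to Bobkov and Ledoux \cite{BL}, and the version which is attained by all Poisson laws was found by Wu \cite{Wu}. This paper is about what can be said when only the \emph{second} derivative of the log-density is small.

Let $\X$ be a standard Borel space and let $\Upsilon$ be the space of finite configurations $\eta=\delta_{x_1}+\dots+\delta_{x_n}$ of points of $\X$. For a finite measure $\theta$ on $\X$, let $\pi_\theta$ be the law of the Poisson process with intensity $\theta$. When $\X$ has $d$ elements, $\Upsilon=\N^d$ with $\N=\{0,1,\dots\}$. A measurable function $f:\Upsilon\to[0,\infty)$ is \textbf{hereditary} if $f(\eta+\delta_x)>0$ implies $f(\eta)>0$. We write
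\[
\der_xF(\eta):=F(\eta+\delta_x)-F(\eta),\qquad \lambda_x(\eta):=\frac{f(\eta+\delta_x)}{f(\eta)},\qquad \phi(r):=r\log r-r+1,
\]
and we denote relative entropy by $\HH(\cdot|\cdot)$.

\begin{theorem}[Wu's inequality \cite{Wu}]
\label{thm:Wu}
Let $\sigma$ be a finite measure on $\X$, and let $\mu=f\pi_\sigma$ be a probability measure with $f$ hereditary. Then,
\begin{equation}
\label{eq:Wu}
\HH(\mu|\pi_\sigma)\le \II(\mu|\pi_\sigma):=\int_\X\EE_\mu[\phi(\lambda_x)]\diff\sigma(x).
\end{equation}
\end{theorem}

Let $\delta(\mu):=\II(\mu|\pi_\sigma)-\HH(\mu|\pi_\sigma)$ be the deficit, with $\delta(\mu):=\infty$ if $\II(\mu|\pi_\sigma)=\infty$. Aryan, L\'opez-Rivera, and Shenfeld \cite{ALS} reproved \eqref{eq:Wu} on $\N$ with the Poisson-F\"ollmer process of Klartag and Lehec \cite{KL}, following Lehec's Gaussian argument \cite{Lehec}. They also computed the second derivative of the entropy along this process. At the terminal time, and on a general space, it takes the form
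\begin{equation}
\label{eq:Gamma}
\Gamma(\mu):=\iint_{\X^2}\EE_\mu\Big[\lambda_x\lambda_y\,\phi\big(e^{\der_x\der_y\log f}\big)\Big]\diff\sigma(x)\diff\sigma(y),
\end{equation}
where the integrand is zero if $\lambda_x\lambda_y=0$, and $\phi(e^{-\infty})=\phi(0)=1$. Their deficit identity \cite[Proposition 3.2]{ALS} can be written as $\delta(\mu)=\int_0^1\Gamma(\Th_t\mu)\frac{\diff t}{t}$. Here $\Th_t\mu$ is the \emph{thinning} of $\mu$, in which each point is kept independently with probability $t$.

The functional $\Gamma$ vanishes on all Poisson laws, so one may ask for a lower bound on $\Gamma(\mu)$ in terms of an entropy. The lack of a differential inequality for the entropy along the process is the obstacle identified in \cite[Section 5]{ALS}. The distance to a single Poisson law cannot serve: for $\mu=\frac12(\pi_0+\pi_b)$ on $\N$ and $b\to\infty$,
\begin{equation}
\label{eq:two_bumps}
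\Gamma(\mu)\to0,\qquad \delta(\mu)\to\log2,\qquad \inf_\theta\HH(\mu|\pi_\theta)\to\infty
\end{equation}
(see Section \ref{subsec:optimal}). Our main result says that mixtures are the only obstruction. A \textbf{Cox law} is a mixture $\int\pi_\theta\diff p(\theta)$, where $p$ is a probability measure on the set of all finite measures on $\X$. We set
\[
\CC(\mu):=\inf\{\HH(\mu|\nu):\nu\text{ is a Cox law}\}.
\]
The infimum is attained (Lemma \ref{lem:lsc}).

\begin{theorem}[Second-order Wu inequality]
\label{thm:main}
Let $\sigma$ be a finite measure on $\X$, and let $\mu=f\pi_\sigma$ be a probability measure with $f$ hereditary. Then,
\begin{equation}
\label{eq:main}
\CC(\mu)\le\frac12\,\Gamma(\mu).
\end{equation}
The constant $\frac12$ is optimal, already on $\N$.
\end{theorem}

\begin{remark}
For $f>0$ the Mecke formula puts \eqref{eq:Wu} and \eqref{eq:main} in parallel forms. Let $U_x:=-\der_x\log f(\eta-\delta_x)$ be the energy of a point of $\eta$, and let $U_{xy}:=-\der_x\der_y\log f(\eta-\delta_x-\delta_y)$ be the interaction energy of a pair of its points. With $\psi(u):=e^u-1-u$, the two inequalities read
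\[
\HH(\mu|\pi_\sigma)\le\EE_\mu\Big[\sum_{\text{points }x}\psi(U_x)\Big],\qquad\qquad \CC(\mu)\le\EE_\mu\Big[\sum_{\text{pairs }\{x,y\}}\psi(U_{xy})\Big].
\]
\end{remark}

The right-hand side of \eqref{eq:main} is quadratic in the interaction, and it can often be estimated with no information about $\mu$.

\begin{corollary}[Gibbs processes]
\label{cor:gibbs}
Let $\sigma$ be finite, let $U:\X^2\to[0,\infty]$ be symmetric and measurable, and let $\mu$ have density proportional to $\exp(-\sum_{\textnormal{pairs }\{x,y\}}U(x,y))$ with respect to $\pi_\sigma$. Then,
\[
\CC(\mu)\le\frac14\iint_{\X^2}\min\{U^2,2\}\diff\sigma\diff\sigma .
\]
\end{corollary}

In the mean-field scaling $\sigma=n\sigma_0$, $U=W/n$, the bound is at most $\frac14\|W\|^2_{L^2(\sigma_0\otimes\sigma_0)}$. Thus the law of the whole configuration stays within bounded relative entropy of a Cox law as $n\to\infty$, at every temperature, whether or not there is a phase transition. By comparison, the total variation bounds for Gibbs processes obtained by Stein's method in \cite{SS} are of first order in $U$.

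The proof of Theorem \ref{thm:main} also gives an improvement of Wu's inequality which needs no convexity, and a sharp rate for thinning.

\begin{theorem}[Deficit and thinning]
\label{thm:deficit}
$~$
\begin{enumerate}
\item Under the assumptions of Theorem \ref{thm:main}, $\delta(\mu)\ge\CC(\mu)$.
\item For every probability measure $\mu$ on $\Upsilon$ and every $t\in(0,1]$, $\CC(\Th_t\mu)\le t^2\,\CC(\mu)$.
\end{enumerate}
The factors $1$ and $t^2$ are optimal, already on $\N$.
\end{theorem}

For many measures the mixture can be dispensed with. A probability measure $\mu$ on $\N^d$ is \textbf{sub-Poissonian} if, for some $m\in[0,\infty)^d$, which is then its mean,
\begin{equation}
\label{eq:subP}
\sum_{k\in\N^d}\mu(k)\prod_is_i^{k_i}\le\exp\Big(\sum_im_i(s_i-1)\Big)\quad\text{for all }s\in[0,\infty)^d .
\end{equation}
This class contains every $\mu=f\pi_T$ on $\N$ with $f$ positive and log-concave, and more generally the ultra-log-concave measures on $\N^d$ of Chen and Wang \cite[Theorems 1.3 and 1.4]{CW}.

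\begin{corollary}
\label{cor:subP}
Let $\mu$ be sub-Poissonian on $\N^d$ with mean $m$. Then $\HH(\Th_t\mu|\pi_{tm})\le t^2\,\HH(\mu|\pi_m)$ for $t\in(0,1]$. If moreover $\mu$ has a hereditary density with respect to $\pi_m$, then
\[
\HH(\mu|\pi_m)\le\tfrac12\min\{\II(\mu|\pi_m),\Gamma(\mu)\}.
\]
\end{corollary}

So on this class Wu's constant can be halved. Earlier improvements of Wu's inequality \cite{ALS}, and of Yu's bound $\HH(\Th_t\mu|\pi_{tm})\le t\,\HH(\mu|\pi_m)$ \cite{Yu,Kav}, concern measures on $\N$ for which $k!f(k)$ is log-concave.\footnote{We do not use these improvements. Their proofs rely on \cite[Lemma 3.6]{ALS}, which asserts that this condition is preserved by the Poisson semigroup $\mathrm P_t$. That assertion fails for $f(k)=1/k!$, since $k!\,\mathrm P_tf(k)=e^{-t}\sum_{n}\frac{t^n}{n!\,(k+1)\cdots(k+n)}$ is strictly log-convex in $k$ for $t>0$.} For log-concave $f$ on $\N$, the rate $t^2$ was known for the scaled Fisher information \cite{HJK}.

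Since the constant in \eqref{eq:main} does not depend on $\sigma$, the inequality survives the central limit theorem. Let $\gamma$ be the standard Gaussian measure on $\R^d$, and let $|\cdot|$ denote the Hilbert--Schmidt norm of a matrix.

\begin{theorem}[Second-order Gaussian logarithmic Sobolev inequality]
\label{thm:gauss}
Let $\mu=f\gamma$ be a probability measure on $\R^d$ with $f$ positive and $C^2$. There is a probability measure $p$ on $\R^d$ such that
\begin{equation}
\label{eq:gauss}
\HH(\mu|p*\gamma)\le\frac14\int_{\R^d}|\nabla^2\log f|^2\diff\mu .
\end{equation}
The constant $\frac14$ is optimal in every dimension.
\end{theorem}

The closest result we know is due to Lacker, Mukherjee, and Yeung \cite[Proposition 1.6]{LMY}. For \emph{concave} $\log f$, under a growth condition, they find one translate $\gamma'$ of $\gamma$ with $\HH(\gamma'|\mu)\le\frac12\int|\nabla^2\log f|^2\diff\gamma'$. Without concavity, approximations by mixtures have been derived from other quantities. Eldan \cite{Eldan} uses the complexity of the gradient, and Austin \cite{Austin2} uses the dual total correlation. Eldan, Lehec, and Shenfeld \cite[Theorem 6]{ELS} use the Gaussian deficit, and obtain a dimension-dependent Wasserstein bound. The second-order Poincar\'e inequalities of \cite{Chatterjee,LPS} address a different problem, the normal approximation of a single functional.

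\begin{remark}[On the proof]
We write $\mu$ as a mixture which minimizes the average of a slightly perturbed deficit. The components of this mixture satisfy a Wu-type inequality of their own. Splitting a measure until its pieces satisfy a functional inequality is an idea from Austin's work on the weak Pinsker property \cite{Austin1}. For such components, a Bakry--\'Emery argument \cite{BE} modeled on that of Fathi, Indrei, and Ledoux \cite{FIL} gives a closed differential inequality. The decisive step is Proposition \ref{prop:monotone}: passing to the minimizing mixture does not increase the average of $\Gamma$, although $\Gamma$ is not concave and plays no part in the minimization.
\end{remark}

\subsection*{Organization of paper}
Section \ref{sec:process} follows the entropy along the Poisson-F\"ollmer process and derives the differential inequality. Section \ref{sec:second} constructs the decomposition and proves the inequalities of Theorem \ref{thm:main}, Corollary \ref{cor:gibbs}, and Theorem \ref{thm:deficit}(1). Section \ref{sec:thinning} treats thinning and the optimality of the constants. Section \ref{sec:gauss} contains the proof of Theorem \ref{thm:gauss}.

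\section{The Poisson-F\"ollmer process}
\label{sec:process}

We first work with finitely supported measures on $\N^d$, for which all sums below are finite.

\subsection{Preliminaries}
For $u\ge0$ and $v>0$ let
\[
\ell(u|v):=v\,\phi(u/v)=u\log(u/v)-u+v,
\]
and set $\ell(0|0):=0$ and $\ell(u|0):=\infty$ for $u>0$. The function $\ell$ is nonnegative, lower semicontinuous, jointly convex, and homogeneous of degree one. For a nonnegative random variable $Z$ with finitely many values, let $\Ent[Z]:=\EE[Z\log Z]-\EE[Z]\log\EE[Z]$. For $v>0$,
\begin{equation}
\label{eq:bregman}
\EE[\ell(Z|v)]=\Ent[Z]+\ell(\EE[Z]\,|\,v).
\end{equation}

We use multi-index notation on $\N^d$, with $|k|:=\sum_ik_i$ and unit vectors $e_i$. We write $g^{+i}(k):=g(k+e_i)$, so that $\der_ig=g^{+i}-g$. Call a probability measure $\mu$ on $\N^d$ \emph{elementary} if its support $S$ is finite and downward closed. Its \emph{birth rates} are
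\[
\Lambda_i(k):=\frac{(k_i+1)\,\mu(k+e_i)}{\mu(k)},\qquad k\in S .
\]
Throughout, a term multiplied by a vanishing birth rate, or by $k_i=0$, is zero. If $X\sim\mu$ then, for every function $g$,
\begin{equation}
\label{eq:ibp}
\EE[X_i\,g(X-e_i)]=\EE[\Lambda_i(X)\,g(X)].
\end{equation}
In particular the mean $m$ of $\mu$ satisfies $m_i=\EE_\mu[\Lambda_i]$. Define
\[
K(\mu):=\HH(\mu|\pi_m),\qquad J(\mu):=\sum_j\Ent_\mu[\Lambda_j]=\sum_j\EE_\mu[\ell(\Lambda_j|m_j)].
\]
If $\sigma\in(0,\infty)^d$ and $\mu=f\pi_\sigma$, then $\Lambda_i=\sigma_i\lambda_i$. We have $\HH(\mu|\pi_\sigma)=K(\mu)+\sum_j\ell(m_j|\sigma_j)$ and, by \eqref{eq:bregman}, $\II(\mu|\pi_\sigma)=J(\mu)+\sum_j\ell(m_j|\sigma_j)$. Hence, whatever the choice of $\sigma$,
\begin{equation}
\label{eq:intrinsic}
\delta(\mu)=J(\mu)-K(\mu),\qquad \Gamma(\mu)=\sum_{i,j}\EE_\mu\big[\Lambda_i\,\ell(\Lambda_j^{+i}|\Lambda_j)\big].
\end{equation}

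\subsection{Entropy along the process}
Let $\mu$ be elementary and $X\sim\mu$. Give the $|X|$ points of $X$ independent birth times, uniform on $[0,1]$, and let $X_t\in\N^d$ count the points born by time $t$. This is the Poisson-F\"ollmer process of $\mu$. For $t\in(0,1]$, the law $\mu_t:=\Th_t\mu$ of $X_t$ is elementary, with support $S$ and mean $tm$. The next lemma is the $d$-dimensional form of the computations in \cite[Section 3]{ALS}; see also \cite{Yu}.

\begin{lemma}
\label{lem:derivatives}
The function $h(t):=K(\mu_t)$ is smooth on $[0,1]$, $h(0)=0$, and for $t\in(0,1]$,
\[
t\,h'(t)=J(\mu_t),\qquad t^2h''(t)=\Gamma(\mu_t).
\]
\end{lemma}

\begin{proof}
We discard the coordinates with $m_i=0$. We have
\[
\mu_t(k)=\frac{t^{|k|}}{k!}\,u_t(k),\qquad u_t(k):=\sum_{n\in\N^d}(k+n)!\,\mu(k+n)\frac{(1-t)^{|n|}}{n!}.
\]
The function $u_t$ is positive on $S$, vanishes elsewhere, and solves $\partial_tu_t=-\sum_iu_t^{+i}$. Put $G_i:=u_t^{+i}/u_t$ on $S$. The birth rates of $\mu_t$ are $tG_i$, and $\partial_t\mu_t(k)=\sum_i\{(\mu_tG_i)(k-e_i)-(\mu_tG_i)(k)\}$, where the first term is absent if $k_i=0$. Therefore, for $g(t,k)$ smooth in $t$,
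\begin{equation}
\label{eq:forward}
\frac{\diff}{\diff t}\EE_{\mu_t}[g]=\EE_{\mu_t}\Big[\partial_tg+\sum_iG_i\der_ig\Big].
\end{equation}
Since $G_jG_i^{+j}=G_iG_j^{+i}$, we also have
\[
\partial_t\log u_t=-\sum_iG_i,\qquad \partial_tG_j=-\sum_iG_i\der_iG_j .
\]
Now $h(t)=\EE_{\mu_t}[g]$ for $g=\log u_t(k)-\sum_ik_i\log m_i+t|m|$, so $h$ is smooth, and \eqref{eq:forward} gives $h'(t)=\sum_j\EE_{\mu_t}[\ell(G_j|m_j)]$. Applying \eqref{eq:forward} once more,
\[
h''(t)=\sum_{i,j}\EE_{\mu_t}\Big[G_i\Big\{\ell(G_j^{+i}|m_j)-\ell(G_j|m_j)-\der_iG_j\log\frac{G_j}{m_j}\Big\}\Big]=\sum_{i,j}\EE_{\mu_t}\big[G_i\,\ell(G_j^{+i}|G_j)\big].
\]
States with $G_j=0$ contribute nothing here, because at such states $G_j=G_j^{+i}=0$ for all $t$. The claim follows from the homogeneity of $\ell$.
\end{proof}

\subsection{A differential inequality}
Let $a\ge1$. We say that an elementary measure $\mu$ satisfies $W(a)$ if
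\begin{equation}
\label{eq:Wa}
\Ent_\mu[g]\le a\sum_i\EE_\mu\big[\Lambda_i\,\ell(g^{+i}|g)\big]\quad\text{for all }g:S\to(0,\infty).
\end{equation}
For $a=1$ this is the weighted Wu-type inequality which Chen and Wang \cite{CW} prove for ultra-log-concave measures.

\begin{lemma}
\label{lem:W_thinning}
If $\mu$ satisfies $W(a)$, then so does $\mu_t$ for every $t\in(0,1]$.
\end{lemma}

\begin{proof}
Let $Y:=X_t$, and let $\EE_k$ denote expectation given $X=k$. By symmetry among the points of type $i$, and by \eqref{eq:ibp}, every function $w$ satisfies
\[
\EE[Y_i\,w(Y-e_i)]=t\,\EE\big[X_i\,\EE_{X-e_i}[w(Y)]\big]=\EE[t\Lambda_i(X)\,w(Y)].
\]
So the birth rates of $\mu_t$ are $\EE[t\Lambda_i(X)|Y]$.

Fix $g>0$ and let $B$ be a Bernoulli variable of mean $t$. Let $g_i(y)$ and $r_i(y)$ be the mean and the entropy $\Ent$ of the random variable $g(y+Be_i)$. By \eqref{eq:bregman},
\begin{equation}
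\label{eq:two_point}
r_i+\ell(g_i|g)=t\,\ell(g^{+i}|g).
\end{equation}
With $\bar g(k):=\EE_k[g(Y)]$ we have $\Ent[g(Y)]=\Ent_\mu[\bar g]+\EE\big[\Ent[g(Y)|X]\big]$. Since $\bar g(k+e_i)=\EE_k[g_i(Y)]$, the inequality $W(a)$ and the convexity of $\ell$ give
\[
\Ent_\mu[\bar g]\le a\sum_i\EE\big[\Lambda_i(X)\,\ell(g_i|g)(Y)\big].
\]
Given $X$, the vector $Y$ is a function of $|X|$ independent Bernoulli variables. The subadditivity of entropy \cite[Theorem 4.10]{BLM} and \eqref{eq:ibp} give
\[
\EE\big[\Ent[g(Y)|X]\big]\le\sum_i\EE\big[X_i\,\EE_{X-e_i}[r_i(Y)]\big]=\sum_i\EE[\Lambda_i(X)\,r_i(Y)].
\]
Adding these bounds, and using $a\ge1$ and \eqref{eq:two_point}, we get $\Ent[g(Y)]\le a\sum_i\EE[t\Lambda_i(X)\,\ell(g^{+i}|g)(Y)]$. This is $W(a)$ for $\mu_t$.
\end{proof}

\begin{proposition}
\label{prop:component}
If an elementary measure $\mu$ satisfies $W(a)$, then
\[
K(\mu)\le\frac{a^2}{1+a}\,\Gamma(\mu)\qquad\text{and}\qquad K(\mu)\le a\,\delta(\mu).
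\]
\end{proposition}

\begin{proof}
Apply \eqref{eq:Wa} to $g=\Lambda_j+\eps$ and let $\eps\downarrow0$. Both sides converge, because $\Lambda_j=0$ forces $\Lambda_j^{+i}=0$. Summing over $j$ gives $J(\mu)\le a\Gamma(\mu)$. By Lemma \ref{lem:W_thinning} the same holds for $\mu_t$, so Lemma \ref{lem:derivatives} yields
\[
h'(t)\le a\,t\,h''(t),\qquad t\in(0,1].
\]
Thus $t^{-1/a}h'(t)$ is nondecreasing, and $h'(t)\le t^{1/a}h'(1)$. Integrating, $K(\mu)\le\frac a{1+a}J(\mu)$. The first claim now follows from $J\le a\Gamma$, and the second from $\delta=J-K$.
\end{proof}

\section{The second-order inequality}
\label{sec:second}

In Section \ref{subsec:decomp} we decompose an arbitrary elementary measure into components satisfying $W(a)$. In Section \ref{subsec:monotone} we show that this does not increase the average of $\Gamma$. In Section \ref{subsec:general} we pass to general Poisson spaces.

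\subsection{An extremal decomposition}
\label{subsec:decomp}
Fix an elementary measure $\mu$ with support $S$, fix $a>1$, and let $\pi:=\pi_{(1,\dots,1)}$. For $\rho:S\to[0,\infty)$, extended by zero to $\N^d$ and of total mass $|\rho|$, define
\[
\Phi(\rho):=a\sum_{k\in S}\sum_i\ell\big((k_i+1)\rho(k+e_i)\,\big|\,\rho(k)\big)-\sum_{k\in S}\rho(k)\log\frac{\rho(k)}{|\rho|\,\pi(k)},
\]
with $\Phi(0):=0$. This function is lower semicontinuous and homogeneous of degree one. It is finite exactly when the support of $\rho$ is downward closed, and it is smooth on the set of $\rho$ with a given downward closed support. If $\rho$ is an elementary probability measure, then
\begin{equation}
\label{eq:Phi_delta}
\Phi(\rho)=\delta(\rho)+(a-1)\,\II(\rho|\pi)\ge\delta(\rho).
\end{equation}
A \emph{decomposition} of $\mu$ is a finite family $(\rho_w)$ of nonzero, nonnegative functions with $\sum_w\rho_w=\mu$. Its \emph{cost} is $\sum_w\Phi(\rho_w)$.

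\begin{lemma}
\label{lem:existence}
There is a decomposition of minimal cost, and all its components are positive on $S$.
\end{lemma}

\begin{proof}
Suppose that a decomposition of finite cost has more than $|S|$ components. Then there is a nontrivial relation $\sum_wc_w\rho_w=0$, whose coefficients necessarily take both signs. The cost of $((1+sc_w)\rho_w)$ is affine in $s$, so we can move $s$ until one component vanishes, without raising the cost. It is therefore enough to minimize over $|S|$-tuples of nonnegative functions with sum $\mu$. This set is compact, so a minimizer exists. Its cost is at most $\Phi(\mu)<\infty$.

Suppose that a component $\rho_w$ of a minimizer vanishes somewhere on $S$, and let $k$ be a minimal such point. The support of $\rho_w$ is nonempty and downward closed, so $k\ne0$. Choose $v$ with $\rho_v(k)>0$, and move mass $\eps$ at $k$ from $\rho_v$ to $\rho_w$. This changes $\Phi(\rho_v)$ by $O(\eps)$. In $\Phi(\rho_w)$, each $i$ with $k_i>0$ contributes a change of $ak_i\,\eps\log\eps+O(\eps)$, through the term $\ell(k_i\eps|\rho_w(k-e_i))$. The entropy term contributes $-\eps\log\eps+O(\eps)$, and all other changes are $O(\eps)$. The total change is $(a|k|-1)\,\eps\log\eps+O(\eps)$. Since $a|k|>1$, it is negative for small $\eps$, a contradiction.
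\end{proof}

From now on we fix a minimizer and write it as
\[
\mu=\sum_wp_w\mu_w,\qquad p_w:=|\rho_w|,\quad\mu_w:=\rho_w/p_w .
\]
We denote by $\Lambda_i^w$ the birth rates of $\mu_w$, and by $\EE_w$ the expectation under $\mu_w$. Mass can be moved in both directions between any two components, so the gradient $V:=\nabla\Phi(\rho_w)$ \emph{does not depend on $w$}. Using $\partial_u\ell(u|v)=\log(u/v)$ and $\partial_v\ell(u|v)=1-u/v$, we find that for every $w$ and every $k\in S$,
\begin{equation}
\label{eq:EL}
V(k)=a\sum_i\big\{k_i\log\Lambda_i^w(k-e_i)+1-\Lambda_i^w(k)\big\}-\log\frac{\mu_w(k)}{\pi(k)} .
\end{equation}

\begin{lemma}
\label{lem:components_W}
Every $\mu_w$ satisfies $W(a)$.
\end{lemma}

\begin{proof}
Let $g>0$. For small $\eps>0$ we may split $\rho_w$ into $\rho_w-\eps g\mu_w$ and $\eps g\mu_w$. This cannot lower the cost, so letting $\eps\downarrow0$ gives $\Phi(g\mu_w)\ge\EE_w[gV]$. By the definition of $\Phi$, and by \eqref{eq:EL} and \eqref{eq:ibp},
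\begin{align*}
\Phi(g\mu_w)&=a\sum_i\EE_w\big[\ell(\Lambda_i^wg^{+i}|g)\big]-\Ent_{\mu_w}[g]-\EE_w\Big[g\log\frac{\mu_w}\pi\Big],\\
\EE_w[gV]&=a\sum_i\EE_w\big[\Lambda_i^wg^{+i}\log\Lambda_i^w+g-\Lambda_i^wg\big]-\EE_w\Big[g\log\frac{\mu_w}\pi\Big].
\end{align*}
The difference of the two lines is $a\sum_i\EE_w[\Lambda_i^w\ell(g^{+i}|g)]-\Ent_{\mu_w}[g]$.
\end{proof}

\subsection{Monotonicity of $\Gamma$}
\label{subsec:monotone}

\begin{proposition}
\label{prop:monotone}
A decomposition of minimal cost satisfies $\sum_wp_w\,\Gamma(\mu_w)\le\Gamma(\mu)$.
\end{proposition}

\begin{proof}
We take a discrete derivative of \eqref{eq:EL} and test it twice, once against the birth rates of $\mu_w$ and once against those of $\mu$.

When $k+e_i$ and $k+e_j$ lie in $S$, put
\[
R_{ij}(k):=\frac{\Lambda_j(k+e_i)}{\Lambda_j(k)}=\frac{\Lambda_i(k+e_j)}{\Lambda_i(k)},
\]
and define $R^w_{ij}$ from $\mu_w$ in the same way. All the measures have support $S$, so $R_{ij}(k)$ and $R_{ij}^w(k)$ vanish together, namely when $k+e_i+e_j\notin S$. We use the convention $0\log0=0$. By \eqref{eq:intrinsic}, $\Gamma(\mu)=\sum_{i,j}\EE_\mu[\Lambda_i\Lambda_j\phi(R_{ij})]$, and similarly for $\mu_w$.

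Let $k+e_j\in S$. Since $\der_j\log(\mu_w/\pi)=\log\Lambda_j^w$, equation \eqref{eq:EL} gives
\begin{equation}
\label{eq:DV}
\der_jV(k)=a\sum_i\Big\{k_i\log R_{ij}^w(k-e_i)-\Lambda_i^w(k)\big(R_{ij}^w(k)-1\big)\Big\}+(a-1)\log\Lambda_j^w(k).
\end{equation}
Let $\xi_j$ be a function vanishing at every $k$ with $k+e_j\notin S$. Multiplying \eqref{eq:DV} by $\xi_j$ and using \eqref{eq:ibp} for $\mu_w$,
\[
\EE_w[\xi_j\der_jV]=a\sum_i\EE_w\Big[\Lambda_i^w\big\{\xi_j^{+i}\log R_{ij}^w-\xi_j(R_{ij}^w-1)\big\}\Big]+(a-1)\,\EE_w[\xi_j\log\Lambda_j^w].
\]
The choices $\xi_j=\Lambda_j^w$ and $\xi_j=\Lambda_j$ give, after summation over $j$,
\begin{align}
\sum_j\EE_w[\Lambda_j^w\der_jV]&=a\,\Gamma(\mu_w)+(a-1)\sum_j\EE_w[\Lambda_j^w\log\Lambda_j^w],\label{eq:test1}\\
\sum_j\EE_w[\Lambda_j\der_jV]&=a\sum_{i,j}\EE_w\Big[\Lambda_i^w\Lambda_j\big(R_{ij}\log R_{ij}^w-R_{ij}^w+1\big)\Big]+(a-1)\sum_j\EE_w[\Lambda_j\log\Lambda_j^w].\label{eq:test2}
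\end{align}
We average both identities with the weights $p_w$. By the definition of the birth rates,
\begin{equation}
\label{eq:posterior}
\sum_wp_w\,\mu_w(k)\,\Lambda_i^w(k)=\mu(k)\,\Lambda_i(k).
\end{equation}
As $V$ does not depend on $w$, the left-hand sides of \eqref{eq:test1} and \eqref{eq:test2} have the same average, namely $\sum_j\EE_\mu[\Lambda_j\der_jV]$. By \eqref{eq:posterior} and Jensen's inequality, the last terms satisfy
\[
\sum_wp_w\EE_w[\Lambda_j\log\Lambda_j^w]\le\EE_\mu[\Lambda_j\log\Lambda_j]\le\sum_wp_w\EE_w[\Lambda_j^w\log\Lambda_j^w].
\]
It follows that
\[
\sum_wp_w\Gamma(\mu_w)\le\sum_wp_w\sum_{i,j}\EE_w\Big[\Lambda_i^w\Lambda_j\big(R_{ij}\log R_{ij}^w-R_{ij}^w+1\big)\Big].
\]
Finally, $R_{ij}\log R_{ij}^w-R_{ij}^w+1=\phi(R_{ij})-\ell(R_{ij}|R_{ij}^w)\le\phi(R_{ij})$. Using \eqref{eq:posterior} once more, the right-hand side is at most $\sum_{i,j}\EE_\mu[\Lambda_i\Lambda_j\phi(R_{ij})]=\Gamma(\mu)$.
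\end{proof}

\begin{proposition}
\label{prop:elementary}
Every elementary measure satisfies $\CC(\mu)\le\frac12\Gamma(\mu)$ and $\CC(\mu)\le\delta(\mu)$.
\end{proposition}

\begin{proof}
Let $m_w$ be the mean of $\mu_w$. By the joint convexity of relative entropy,
\[
\CC(\mu)\le\HH\Big(\sum_wp_w\mu_w\,\Big|\,\sum_wp_w\pi_{m_w}\Big)\le\sum_wp_wK(\mu_w).
\]
By Lemma \ref{lem:components_W}, Proposition \ref{prop:component} applies to each $\mu_w$. Together with Proposition \ref{prop:monotone}, it gives $\CC(\mu)\le\frac{a^2}{1+a}\Gamma(\mu)$. Together with \eqref{eq:Phi_delta} and the minimality of the cost, it gives
\[
\CC(\mu)\le a\sum_wp_w\Phi(\mu_w)\le a\,\Phi(\mu)=a\,\delta(\mu)+a(a-1)\,\II(\mu|\pi).
\]
Let $a\downarrow1$ in both bounds.
\end{proof}

\subsection{General Poisson spaces}
\label{subsec:general}
After a Borel isomorphism we may assume that $\X$ is a compact metric space. With the weak topology, the space $\mathcal M$ of finite measures on $\X$ and its closed subset $\Upsilon$ are locally compact and second countable. We write $|\eta|$ for the number of points of $\eta$.

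\begin{lemma}
\label{lem:lsc}
$~$
\begin{enumerate}
\item Let $\mu_n,\nu_n,\mu$ be probability measures on a locally compact, second countable Hausdorff space. Suppose that $\mu_n\to\mu$ weakly, $\nu_n\to\nu$ vaguely, and $L:=\liminf_n\HH(\mu_n|\nu_n)<\infty$. Then $\nu\ne0$ and $\HH(\mu\,|\,\nu/|\nu|)\le L$.
\item The functional $\CC$ is weakly lower semicontinuous, and the infimum defining it is attained.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) On the one-point compactification, $\nu_n$ converges weakly to $\bar\nu:=\nu+(1-|\nu|)\delta_\infty$. The joint lower semicontinuity of relative entropy gives $\HH(\mu|\bar\nu)\le L$. Hence $\nu\neq0$, and $\HH(\mu\,|\,\nu/|\nu|)=\HH(\mu|\bar\nu)+\log|\nu|\le L$.

(2) Let $\nu_n=\int\pi_\theta\diff p_n(\theta)$ be Cox laws. Along a subsequence, $p_n$ converges vaguely on $\mathcal M$ to a sub-probability measure $p$. For $u\in C_c(\Upsilon)$, the sum in
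\[
\int u\diff\pi_\theta=e^{-\theta(\X)}\sum_{r\ge0}\frac1{r!}\int u(\delta_{x_1}+\dots+\delta_{x_r})\diff\theta^{\otimes r}
\]
has finitely many nonzero terms. So this is a continuous function of $\theta$ which vanishes at infinity. Thus $\nu_n\to\int\pi_\theta\diff p(\theta)$ vaguely along the subsequence. The limit is a multiple of a Cox law, and both claims follow from (1).
\end{proof}

\begin{proof}[Proof of inequality \eqref{eq:main}]
We may assume that $\Gamma(\mu)<\infty$. Write $f_x:=f(\eta+\delta_x)$ and $f_{xy}:=f(\eta+\delta_x+\delta_y)$, and let $b:=f_xf_y/f$, with $b:=0$ where $f=0$. Then
\begin{equation}
\label{eq:Gamma_homog}
\Gamma(f\pi_\sigma)=\int\ell(f_{xy}|b),
\end{equation}
where integrals without a specified measure are taken against $\pi_\sigma\otimes\sigma\otimes\sigma$. We make three reductions. In each one, $f$ is approximated in $L^1(\pi_\sigma)$ by hereditary functions along which the upper limit of \eqref{eq:Gamma_homog} is at most $\Gamma(f\pi_\sigma)$. The expression \eqref{eq:Gamma_homog} is homogeneous in $f$, so normalizing the approximants is harmless. By Lemma \ref{lem:lsc}(2), it then suffices to prove \eqref{eq:main} for them.

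We will use that $\ell(u|v)\ge(\sqrt u-\sqrt v)^2$, which implies
\begin{equation}
\label{eq:b_bound}
b\le2\,\ell(f_{xy}|b)+2f_{xy}.
\end{equation}
We will also use the Mecke formula \cite[Theorem 4.4]{LP}: for measurable $w\ge0$,
\begin{equation}
\label{eq:Mecke}
\int w(\eta+\delta_x+\delta_y)=\EE_{\pi_\sigma}\big[|\eta|(|\eta|-1)\,w(\eta)\big].
\end{equation}

\emph{Step 1: a bounded number of points.} Let $\chi_n(k):=\prod_{0\le l<k}(1-l/n)_+$, which vanishes for $k>n$ and tends to $1$ as $n\to\infty$. Replace $f$ by $\chi_n(|\eta|)f$. With $k=|\eta|$, this multiplies $f_{xy}$ by $\alpha:=\chi_n(k+2)\le1$, and it multiplies $b$ by $\alpha+\beta$, where $\beta:=\chi_n(k+1)/n$. Being convex and homogeneous, $\ell$ is subadditive, so
\[
\ell\big(\alpha f_{xy}\,\big|\,(\alpha+\beta)b\big)\le\ell(f_{xy}|b)+\beta b .
\]
By \eqref{eq:b_bound} and \eqref{eq:Mecke},
\[
\int\beta b\le\frac2n\,\Gamma(\mu)+2\,\EE_\mu\Big[\frac{|\eta|(|\eta|-1)}n\,\chi_n(|\eta|-1)\Big].
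\]
Since $\chi_n(k)\le e^{-k(k-1)/(2n)}$, the variable in the last expectation is bounded uniformly in $n$. It tends to zero pointwise, so $\int\beta b\to0$.

\emph{Step 2: bounded values.} Now $f$ vanishes for large $|\eta|$, so $\int b<\infty$ by \eqref{eq:b_bound} and \eqref{eq:Mecke}. Let
\[
A_M:=\{\eta:\ |\eta|\le M,\text{ and }M^{-1}\le f(\xi)\le M\text{ for all }\xi\le\eta\}.
\]
These sets are downward closed and, by heredity, increase to $\{f>0\}$. For the function $f\mathbf 1_{A_M}$, the integrand in \eqref{eq:Gamma_homog} equals $\ell(f_{xy}|b)$ if $\eta+\delta_x+\delta_y\in A_M$. It equals $b=\ell(0|b)$ if this fails but $\eta+\delta_x$ and $\eta+\delta_y$ lie in $A_M$, and it is zero otherwise. Hence it converges pointwise to $\ell(f_{xy}|b)$ as $M\to\infty$, and it is dominated by the integrable function $\ell(f_{xy}|b)+b$.

\emph{Step 3: finitely many cells.} Now there is a constant $L$ such that $f\le L$, $f_x\le Lf$, and $f(\eta)=0$ for $|\eta|>L$. Take an increasing sequence of finite partitions generating the Borel sets of $\X$. Let $f^n$ be the conditional expectation of $f$, under $\pi_\sigma$, given the numbers of points in the cells of the $n$th partition. Explicitly, we ignore the $\sigma$-null cells, resample each point independently in its own cell according to $\sigma$, and average $f$. This description shows that $f^n$ inherits the three properties of $f$ just listed.

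By martingale convergence, $f^n\to f$ almost everywhere. By \eqref{eq:Mecke} and its one-point version, the same is true of $f^n_x$, $f^n_y$, and $f^n_{xy}$. The integrand
\[
f_{xy}\big(\log f_{xy}+\log f-\log f_x-\log f_y-1\big)+f_xf_y/f
\]
is a continuous function of $(f,f_x,f_y,f_{xy})$ on the compact subset of $[0,L]^4$ where $\max\{f_x,f_y\}\le Lf$ and $f_{xy}\le L\min\{f_x,f_y\}$. Hence $\Gamma(f^n\pi_\sigma)\to\Gamma(f\pi_\sigma)$ by bounded convergence.

\emph{Conclusion.} Under $f^n\pi_\sigma$, the vector of cell counts has an elementary law $\mu'$, and $\Gamma(\mu')=\Gamma(f^n\pi_\sigma)$. The kernel which places the points in their cells maps $\mu'$ to $f^n\pi_\sigma$, and it maps Cox laws to Cox laws. By the data processing inequality and Proposition \ref{prop:elementary},
\[
\CC(f^n\pi_\sigma)\le\CC(\mu')\le\tfrac12\Gamma(f^n\pi_\sigma).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:deficit}(1)]
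We may assume that $\II(\mu|\pi_\sigma)=\iint\ell(f_x|f)\diff\pi_\sigma\diff\sigma$ is finite. We use only the approximations of Steps 2 and 3. In Step 2 the integrand of $\II$ converges pointwise, and it is dominated by $\ell(f_x|f)+f$, which is integrable because $\sigma$ is finite. In Step 3 it converges boundedly. Since $\HH(\cdot|\pi_\sigma)$ is lower semicontinuous, in both steps the upper limit of the deficits is at most the deficit of the limit. Finally $\delta(\mu')=\delta(f^n\pi_\sigma)$, and we conclude by Proposition \ref{prop:elementary} and Lemma \ref{lem:lsc}(2).
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:gibbs}]
The density is hereditary, $\lambda_x\le1$, and $\der_x\der_y\log f=-U(x,y)$ wherever $\lambda_x\lambda_y>0$. For $u\in[0,\infty]$ we have $\phi(e^{-u})=\int_0^use^{-s}\diff s\le\min\{u^2/2,1\}$. Insert these bounds in \eqref{eq:Gamma} and apply \eqref{eq:main}.
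\end{proof}

\section{Thinning and the optimality of the constants}
\label{sec:thinning}

\subsection{Contraction under thinning}
We first treat sub-Poissonian measures. We then show that the nearest Cox law decomposes any finitely supported measure into sub-Poissonian ones.

\begin{lemma}
\label{lem:subP}
If $\mu$ is sub-Poissonian with mean $m$, then $\CC(\mu)=\HH(\mu|\pi_m)$, and $\Th_t\mu$ is sub-Poissonian with mean $tm$.
\end{lemma}

\begin{proof}
Coordinates with $m_i=0$ vanish $\mu$-almost surely. Taking $s_i=\theta_i/m_i$ in \eqref{eq:subP} for the other coordinates shows that $\EE_\mu[\pi_\theta/\pi_m]\le1$ for all $\theta$. Hence $\EE_\mu[\nu/\pi_m]\le1$ for every Cox law $\nu$. Integrating the inequality
\[
\log\frac\mu\nu\ge\log\frac\mu{\pi_m}+1-\frac\nu{\pi_m}
\]
against $\mu$ gives $\HH(\mu|\nu)\ge\HH(\mu|\pi_m)$. For the second claim, thinning replaces $s_i$ by $1-t+ts_i$ in the generating function.
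\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:deficit}(2)]
\emph{Sub-Poissonian measures.} Let $\mu$ be elementary and sub-Poissonian, and let $h$ be as in Lemma \ref{lem:derivatives}. By Lemma \ref{lem:subP} and Proposition \ref{prop:elementary},
\[
h(t)=\CC(\mu_t)\le\delta(\mu_t)=t\,h'(t)-h(t).
\]
So $h(t)/t^2$ is nondecreasing, and
\begin{equation}
\label{eq:t2}
\HH(\Th_t\mu|\pi_{tm})\le t^2\,\HH(\mu|\pi_m).
\end{equation}
If $\mu$ is sub-Poissonian and merely finitely supported, then $\Th_s\mu$ is elementary for $s<1$. Letting $s\uparrow1$ shows that \eqref{eq:t2} still holds.

\emph{Finitely supported measures on $\N^d$.} Let $\nu=\int\pi_\theta\diff p(\theta)$ attain $\CC(\mu)$, which is finite. Put $g:=\mu/\nu$ on the support of $\mu$, and $g:=0$ elsewhere. Differentiating $\HH(\mu|(1-\eps)\nu+\eps\pi_\theta)$ at $\eps=0$ gives
\[
\EE_{\pi_\theta}[g]\le1\quad\text{for all }\theta .
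\]
This is the usual optimality condition for mixture likelihoods \cite{Lindsay}. Since $\EE_\nu[g]=1$, equality holds for $p$-almost every $\theta$. For such $\theta$, the finitely supported probability measure $\mu^\theta:=g\pi_\theta$ is sub-Poissonian with mean $\theta$, because
\[
\sum_k\mu^\theta(k)\prod_is_i^{k_i}=e^{\sum_i\theta_i(s_i-1)}\,\EE_{\pi_{s\theta}}[g],\qquad s\theta:=(s_i\theta_i)_i .
\]
Moreover $\mu=\int\mu^\theta\diff p(\theta)$. By convexity and \eqref{eq:t2},
\[
\CC(\Th_t\mu)\le\int\HH(\Th_t\mu^\theta|\pi_{t\theta})\diff p(\theta)\le t^2\int\EE_{\mu^\theta}[\log g]\diff p(\theta)=t^2\,\EE_\mu[\log g]=t^2\,\CC(\mu).
\]

\emph{The general case.} Let $\nu$ be a Cox law with $\HH(\mu|\nu)<\infty$, and let $\mu^n$ be $\mu$ conditioned on $\{|\eta|\le n\}$. Then $\HH(\mu^n|\nu)\to\HH(\mu|\nu)$. Let $q_n:\X\to\X$ be a Borel map with finite range which moves every point by at most $1/n$. Applied to all the points of a configuration, $q_n$ commutes with thinning and maps Cox laws to Cox laws. The previous case and data processing give
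\[
\CC\big((q_n)_*\Th_t\mu^n\big)\le t^2\,\HH\big((q_n)_*\mu^n\,\big|\,(q_n)_*\nu\big)\le t^2\,\HH(\mu^n|\nu).
\]
Since $(q_n)_*\Th_t\mu^n\to\Th_t\mu$ weakly, Lemma \ref{lem:lsc}(2) completes the proof.
\end{proof}

Corollary \ref{cor:subP} follows from Lemma \ref{lem:subP} and Theorems \ref{thm:main} and \ref{thm:deficit}, applied with $\sigma=m$.

\subsection{Optimality}
\label{subsec:optimal}
Let $\mu$ be the Bernoulli law on $\N$ with mean $\eps\in(0,1)$. It is elementary and sub-Poissonian, with birth rates $\Lambda(0)=\eps/(1-\eps)$ and $\Lambda(1)=0$. Hence
\[
\CC(\mu)=\eps+(1-\eps)\log(1-\eps),\qquad\frac12\Gamma(\mu)=\frac{\eps^2}{2(1-\eps)},\qquad\delta(\mu)=-\log(1-\eps)-\eps .
\]
All three quantities equal $\eps^2/2+O(\eps^3)$, and $\Th_t\mu$ is the Bernoulli law with mean $t\eps$. This proves the optimality claims in Theorems \ref{thm:main} and \ref{thm:deficit}.

We now verify \eqref{eq:two_bumps}. For $\mu=\frac12(\pi_0+\pi_b)$ the birth rate is $b$ at every $k\ge1$, and it is $bq$ at $k=0$, where $q:=(1+e^b)^{-1}$. Therefore
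\[
\Gamma(\mu)=\mu(0)\,bq\,\ell(b|bq)=O(b^3e^{-b}),\qquad\II(\mu|\pi_{b/2})=\tfrac b2\log2+o(1).
\]
The nearest Poisson law is $\pi_{b/2}$, which has the same mean as $\mu$. The two components of $\mu$ become mutually singular as $b\to\infty$, so
\[
\HH(\mu|\pi_{b/2})=\tfrac12\ell(0|\tfrac b2)+\tfrac12\ell(b|\tfrac b2)-\log2+o(1)=\tfrac b2\log2-\log2+o(1).
\]
This gives \eqref{eq:two_bumps}. In particular no multiple of $\Gamma$ dominates $\delta$, so \eqref{eq:main} cannot be obtained by passing through a bound in terms of the deficit.

\section{The Gaussian setting}
\label{sec:gauss}

We deduce Theorem \ref{thm:gauss} from Theorem \ref{thm:main}. Let $\gamma_y$ be the translate of $\gamma$ by $y\in\R^d$, and let $\CC_\gamma(\mu):=\inf_p\HH(\mu|p*\gamma)$. For $u\in C_c(\R^d)$ the function $y\mapsto\int u\diff\gamma_y$ is continuous and vanishes at infinity. As in Lemma \ref{lem:lsc}(2), it follows that $\CC_\gamma$ is weakly lower semicontinuous and that the infimum is attained.

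\begin{proof}[Proof of Theorem \ref{thm:gauss}]
Put $F:=\log f$.

\emph{Step 1: $F$ is constant outside a compact set.} Let $\sigma_n:=(n,\dots,n)$ and $z_n(k):=(k-\sigma_n)/\sqrt n$. Let $\mu_n=f_n\pi_{\sigma_n}$ be the probability measure on $\N^d$ with $f_n$ proportional to $f\circ z_n$. By the central limit theorem, $(z_n)_*\mu_n\to\mu$ weakly. Uniformly on $\N^d$ we have $\lambda_i\to1$ and $n\,\der_i\der_j\log f_n=(\partial_{ij}F)\circ z_n+o(1)$. Since $\phi(e^s)=s^2/2+O(|s|^3)$ near zero,
\[
\Gamma(\mu_n)=n^2\sum_{i,j}\EE_{\mu_n}\big[\lambda_i\lambda_j\,\phi(e^{\der_i\der_j\log f_n})\big]\longrightarrow\frac12\int|\nabla^2F|^2\diff\mu .
\]
Theorem \ref{thm:main} provides Cox laws $\nu_n=\int\pi_\theta\diff p_n(\theta)$ with $\HH(\mu_n|\nu_n)\le\frac14\int|\nabla^2F|^2\diff\mu+o(1)$. We claim that for every $u\in C_c(\R^d)$,
\begin{equation}
\label{eq:uniform_clt}
\sup_{\theta\in[0,\infty)^d}\Big|\int u\circ z_n\diff\pi_\theta-\int u\diff\gamma_{z_n(\theta)}\Big|\longrightarrow0 .
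\end{equation}
Take any sequence $\theta_n$ and let $y_n:=z_n(\theta_n)$. After passing to a subsequence, either $y_n$ converges or $|y_{n,i}|\to\infty$ for some $i$. In the first case both integrals have the same limit, by the central limit theorem. In the second case both tend to zero. For the Poisson integral this follows from Chebyshev's inequality, since the $i$th coordinate of $z_n$ has mean $y_{n,i}$ and variance at most $1+|y_{n,i}|$. This proves \eqref{eq:uniform_clt}.

Along a subsequence, $(z_n)_*p_n$ converges vaguely to a sub-probability measure $p$ on $\R^d$. By \eqref{eq:uniform_clt}, $(z_n)_*\nu_n\to p*\gamma$ vaguely. Lemma \ref{lem:lsc}(1) gives \eqref{eq:gauss} with the mixing measure $p/|p|$.

\emph{Step 2: general $F$.} For $R>0$, take a smooth $\chi:\R^d\to[0,1]$ which equals $1$ on the ball $B_R$, is supported in $B_{2R}$, and satisfies $|\nabla\chi|^2+|\nabla^2\chi|\le c_d/R^2$. Take $F_R\in C^2_c(\R^d)$ equal to $F$ on $B_{2R}$. For $\eps\in(0,1)$ let
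\[
f_{R,\eps}:=e^{F_R}(\chi+\eps)^4 .
\]
Step 1 applies to the normalization of $f_{R,\eps}$. The function $(\chi+\eps)^2|\nabla^2\log(\chi+\eps)|$ is at most $2c_d/R^2$ and vanishes outside $B_{2R}$. By Minkowski's inequality,
\[
\Big(\int|\nabla^2\log f_{R,\eps}|^2f_{R,\eps}\diff\gamma\Big)^{1/2}\le\Big(\int|\nabla^2F_R|^2e^{F_R}(\chi+\eps)^4\diff\gamma\Big)^{1/2}+\frac{8c_d}{R^2}.
\]
As $\eps\to0$, the integral on the right tends to $\int|\nabla^2F|^2\chi^4\diff\mu\le\int|\nabla^2F|^2\diff\mu$. Also $f_{R,\eps}\to f$ in $L^1(\gamma)$ as $\eps\to0$ and then $R\to\infty$. The lower semicontinuity of $\CC_\gamma$ gives \eqref{eq:gauss}.

\emph{Step 3: optimality.} Let $\mu$ be the centered Gaussian measure with covariance $s\,\mathrm{Id}$, where $s<1$. Then $\int\frac{\diff\gamma_y}{\diff\gamma}\diff\mu=e^{(s-1)|y|^2/2}\le1$ for all $y$. The argument of Lemma \ref{lem:subP} gives $\CC_\gamma(\mu)=\HH(\mu|\gamma)=\frac d2(s-1-\log s)$. The right-hand side of \eqref{eq:gauss} is $\frac d4(1-1/s)^2$, and the ratio of the two tends to $1$ as $s\uparrow1$.
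\end{proof}

\begin{remark}
The Gaussian setting has a scaling symmetry which the Poisson setting lacks. Let $\mu$ have Lebesgue density $e^{-U}$, with $U\in C^2$, $\nabla^2U\in L^2(\mu)$, and $\int\Delta U\diff\mu>0$. Set $\tau:=d/\int\Delta U\diff\mu$. Applying Theorem \ref{thm:gauss} after a dilation by $\tau^{-1/2}$ gives
\[
\inf_p\HH\big(\mu\,\big|\,p*\mathcal N(0,\tau\,\mathrm{Id})\big)\le\frac{\tau^2}4\bigg\{\int|\nabla^2U|^2\diff\mu-\frac1d\Big(\int\Delta U\diff\mu\Big)^2\bigg\}.
\]
The term in braces is the one discarded in Villani's proof of the concavity of entropy power \cite{Villani}. Thus the gap in that differential inequality controls the relative entropy to mixtures of Gaussians with a common scalar covariance.
\end{remark}

\end{document}
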